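# Large Faces of Properly Separated Polyhedra by Tilting a Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract** Wright proved that if two nonempty convex polyhedra can be properly separated, and $d$ is the larger of their dimensions, then some properly separating hyperplane contains a face of one of them of dimension at least $\lfloor d/2\rfloor$. A short proof of this theorem, and of his sharper bound on the sum of two face dimensions, is given directly from the definition of a polyhedron. It consists of one extremal choice and one tilt of a hyperplane, and it uses no structure theory of polyhedra.

**Keywords** Convex polyhedra · Proper separation · Exposed faces · Tight constraints

## 1 Introduction

Classical separation theorems tell us when a hyperplane can be placed between two convex sets; see [6] for a survey. The separation is *proper* if the hyperplane does not contain both sets. For polyhedra, one may also ask how much contact the hyperplane can be made to have with the sets. Wright [7] answered this question as follows, and showed by examples that his bound cannot be raised.

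**Theorem 1** (Wright) *Let $\mathcal A$ and $\mathcal B$ be nonempty convex polyhedra in a Euclidean space that can be properly separated, and put $d=\max\{\dim\mathcal A,\dim\mathcal B\}$. Then some properly separating hyperplane contains a face of $\mathcal A$ or of $\mathcal B$ whose dimension is at least $\lfloor d/2\rfloor$.*

The only earlier proof known to us is the one in [7, Sect. 2]. It rests on two structure theorems. The first is that the Minkowski difference $\mathcal A-\mathcal B$ is a polyhedron, which is usually derived from Fourier–Motzkin elimination or the Minkowski–Weyl theorem. The second is that a polyhedron is described within its affine hull by its facet inequalities. Wright selects either a facet or all of $\mathcal A-\mathcal B$, according to whether the origin lies in the affine hull of that set, and splits it into faces of $\mathcal A$ and $\mathcal B$.

The proof given here dispenses with both theorems and with the case distinction. Nor does it use relative interiors, separation theorems, duality or compactness. We choose a pair of contact points with as few tight constraints as possible. If the faces were too small, we could tilt the hyperplanes until they made further contact, and that would loosen a constraint. The whole argument, starting from the definitions, is about as long as Wright's deduction from the two structure theorems.

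Tilting a supporting hyperplane is an old idea, familiar from the gift-wrapping method of Chand and Kapur [2]. Jones, Kerrigan and Maciejowski [4] use sets of tight constraints to compute the facets of a projected polytope, and Conforti and Wolsey [3] give a randomized method for cutting off an exterior point by a facet or an improper face. Our tilt in two opposite directions adapts the usual step in proving that a pointed cone is generated by its extreme rays. The contribution of this note is to combine these familiar devices into a direct proof.

Section 2 contains the entire proof. The example in Sect. 3 illustrates the tilt and shows that counting linear programming multipliers cannot replace it. Section 4 reads the proof as a finite procedure.

## 2 Proof of Theorem 1

A *polyhedron* is the solution set, possibly unbounded, of finitely many constraints of the form $c\cdot z\le\gamma$. A constraint is *tight* at a point if it holds there with equality. We need one textbook fact (cf. [1, Sect. 2.6]), whose usual proof we include.

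**Lemma 1** *A linear function $f$ attains its maximum on a nonempty polyhedron, provided that the polyhedron contains no ray along which $f$ strictly increases.*

*Proof* For a point $z$ of the polyhedron, let $\mathcal E(z)$ be the affine set obtained by turning the constraints tight at $z$ into equations and dropping the others. If $f$ is not constant on $\mathcal E(z)$, move $z$ within $\mathcal E(z)$, in a direction that increases $f$, until another constraint becomes tight. This must happen, by the hypothesis on rays. After finitely many moves we reach a point $z'$ such that $f(z')\ge f(z)$ and $f$ is constant on $\mathcal E(z')$. There are only finitely many sets $\mathcal E(z')$, hence finitely many such values $f(z')$, and the largest is the maximum. $\square$

Let $\mathcal A$ and $\mathcal B$ be as in Theorem 1, and let $n=\dim(\mathcal A\cup\mathcal B)$. A properly separating hyperplane cuts the affine hull of $\mathcal A\cup\mathcal B$ in a separating hyperplane of that hull. Conversely, each separating hyperplane of the hull extends, with the same normal vector, to a properly separating hyperplane. We may therefore take the hull to be $\mathbb R^n$. Then every separation is proper, and the differences $b-a$ with $a\in\mathcal A$, $b\in\mathcal B$ span $\mathbb R^n$.

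**The choice.** Put $\mathcal P=\mathcal A\times\mathcal B$, described by the constraints of $\mathcal A$ and $\mathcal B$ together. For $h\in\mathbb R^n$, define a linear function on $\mathbb R^n\times\mathbb R^n$ by $f_h(a,b)=h\cdot(b-a)$. Call a nonzero vector $h$ a *normal at* $z=(x,y)\in\mathcal P$ if
$$
0\le f_h(z)=\min_{\mathcal P}f_h. \tag{1}
$$
This says that $h\cdot a\le h\cdot x\le h\cdot y\le h\cdot b$ for all $(a,b)\in\mathcal P$, so the hyperplanes orthogonal to $h$ through $x$ and through $y$ both separate $\mathcal A$ and $\mathcal B$.

By hypothesis, $f_h\ge0$ on $\mathcal P$ for some $h\ne0$. Lemma 1, applied to $-f_h$, shows that some point of $\mathcal P$ has a normal. *Among all points that have a normal, fix a point $z=(x,y)$ at which the fewest constraints are tight.* Let the rows of $G$ be the coefficient vectors of these tight constraints, and put
$$
\mathcal T=\{w\mid Gw\le0\},\qquad \mathcal L=\{w\mid Gw=0\}.
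$$
Then $\mathcal P\subseteq z+\mathcal T$, and each $w\in\mathcal T$ satisfies $z+\varepsilon w\in\mathcal P$ for small $\varepsilon>0$. For *every* normal $h$ at $z$ we have
$$
f_h=0\ \text{ on }\mathcal L,\qquad f_h>0\ \text{ on }\mathcal T\setminus\mathcal L. \tag{2}
$$
Indeed, (1) gives $f_h\ge0$ on $\mathcal T$, and hence $f_h=0$ on the subspace $\mathcal L$. If $f_h(w)=0$ for some $w\in\mathcal T\setminus\mathcal L$, then for small $\varepsilon>0$ the vector $h$ would be a normal at $z+\varepsilon w$, where fewer constraints are tight.

Fix a normal $h$ at $z$, and let $\mathcal H_{\mathcal A}$ and $\mathcal H_{\mathcal B}$ be the corresponding hyperplanes through $x$ and $y$. The minimizers of $f_h$ on $\mathcal P$ form the product of the faces $\mathcal H_{\mathcal A}\cap\mathcal A$ and $\mathcal H_{\mathcal B}\cap\mathcal B$. By (2), they include all points of $z+\mathcal L$ near $z$. Hence
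$$
\dim(\mathcal H_{\mathcal A}\cap\mathcal A)+\dim(\mathcal H_{\mathcal B}\cap\mathcal B)\ge\dim\mathcal L. \tag{3}
$$

**The tilt.** Suppose that $\dim\mathcal L\le n-2$. Requiring $f_g$ to vanish on $\mathcal L$ imposes at most $n-2$ homogeneous linear equations on $g\in\mathbb R^n$, so there is a solution $g$ that is not a multiple of $h$. Consider the polyhedron
$$
\mathcal S=\{w\in\mathcal T\mid f_h(w)=1\}.
$$
By (2), the positive multiples of points of $\mathcal S$ make up exactly $\mathcal T\setminus\mathcal L$. The set $\mathcal S$ is nonempty, since otherwise $\mathcal P\subseteq z+\mathcal L$, and the differences $b-a$ would span a space of dimension at most $1+\dim\mathcal L<n$.

The direction of any ray in $\mathcal S$ belongs to $\mathcal T$ and is annihilated by $f_h$. By (2) it lies in $\mathcal L$, so $f_g$ is constant along the ray. By Lemma 1, $f_g$ attains a minimum $m$ and a maximum $M$ on $\mathcal S$. Define the nonzero vectors
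$$
h_1=g-mh,\qquad h_2=Mh-g. \tag{4}
$$
Each $f_{h_i}$ is nonnegative on $\mathcal S$ and zero on $\mathcal L$. It is therefore nonnegative on $\mathcal T$, so $z$ minimizes it over $\mathcal P$. Moreover,
$$
f_{h_1}(z)+f_{h_2}(z)=(M-m)f_h(z)\ge0. \tag{5}
$$
Thus one of $h_1,h_2$ is a normal at $z$. But each $f_{h_i}$ vanishes at some point of $\mathcal S\subseteq\mathcal T\setminus\mathcal L$, contrary to (2).

Consequently $\dim\mathcal L\ge n-1$, and (3) gives the sharper form of Wright's result [7, Theorem 2].

**Theorem 2** (Wright) *If nonempty convex polyhedra $\mathcal A$ and $\mathcal B$ in a Euclidean space can be properly separated, then they are properly separated by each of two parallel, possibly equal, hyperplanes $\mathcal H_{\mathcal A}$ and $\mathcal H_{\mathcal B}$ that meet $\mathcal A$ and $\mathcal B$, respectively, and satisfy*
$$
\dim(\mathcal H_{\mathcal A}\cap\mathcal A)+\dim(\mathcal H_{\mathcal B}\cap\mathcal B)\ge\dim(\mathcal A\cup\mathcal B)-1.
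$$

One of these two faces has dimension at least $\lceil (n-1)/2\rceil=\lfloor n/2\rfloor\ge\lfloor d/2\rfloor$. This proves Theorem 1. $\square$

Wright notes that Klee [5] stated, without proof, a similar result for strongly separated polyhedra. For such polyhedra, our argument gives Theorem 2 with $\mathcal H_{\mathcal A}\ne\mathcal H_{\mathcal B}$ if we require $0<f_h(z)$ in (1). The only extra point to check is that the two terms on the left of (5) are not both zero. If they were, then $M=m$ and $h_2=-h_1$. The function $f_{h_1}$ would then vanish on $\mathcal P$, although the differences $b-a$ span $\mathbb R^n$.

## 3 An Example Showing the Role of the Tilt

In $\mathbb R^3$, with standard basis $e_1,e_2,e_3$, consider the opposite cones
$$
\mathcal A=\{x\mid \pm x_1+x_3\le0,\ \pm x_2+x_3\le0\},\qquad \mathcal B=-\mathcal A.
$$
The vector $h=e_3$ is a normal at $z=(0,0)$, but the plane $x_3=0$ exposes only the common apex. At this point $\mathcal T=\mathcal P$ and $\mathcal L=\{0\}$. Taking $g=e_1$ gives $m=-1$ and $M=1$. The tilted normals (4) are $e_3\pm e_1$, and each exposes a two-dimensional face of both cones.

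The example also rules out a tempting shortcut. For polyhedra $\{x\mid A^Tx\le a\}$ and $\{x\mid B^Tx\le b\}$, the first with nonempty interior, it is proposed in [7, Sect. 4.1] to take the normal $Au$ from an optimal basic solution of
$$
\text{minimize } a\cdot u+b\cdot v\quad\text{subject to}\quad Au+Bv=0,\quad \textstyle\sum_j u_j=1,\quad u,v\ge0.
$$
The face dimensions are then bounded by counting nonzero multipliers.

For our cones, put weight $1/2$ on each of the columns $(\pm1,0,1)$ of $A$ and $(0,\pm1,-1)$ of $B$, and weight zero elsewhere. This solution is feasible. It is optimal because $a=b=0$, and it is basic because the four vectors $(\pm1,0,1,1)$ and $(0,\pm1,-1,0)$ are linearly independent. Yet $Au=e_3$ exposes two faces of dimension zero, where [7, Lemma 2] asserts dimension at least one. So that lemma does not hold as stated, and the count does not give another proof of Theorem 2. Wright's proof of Theorems 1 and 2 does not depend on the lemma.

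## 4 Calculating the Hyperplanes

Assume that the affine hull of $\mathcal A\cup\mathcal B$ is $\mathbb R^n$, and that some point $z\in\mathcal P$ and a normal $h$ at $z$ are given. Form $G$, $\mathcal T$ and $\mathcal L$ at $z$. Inequality (3) does not depend on the extremal choice of $z$, so we may stop as soon as $\dim\mathcal L\ge n-1$.

Otherwise, look for $w\in\mathcal T\setminus\mathcal L$ with $f_h(w)=0$ by solving
$$
Gw\le0,\qquad \textstyle\sum_j(Gw)_j=-1,\qquad f_h(w)=0.
$$
If there is no solution, then (2) holds for this $h$, which is all that the construction of (4) requires. The two linear programs defining $m$ and $M$ then supply a new normal at $z$, again called $h$, together with such a vector $w$.

In either case, replace $z$ by $z+\varepsilon w$, with $\varepsilon>0$ small enough that every slack constraint stays slack. The vector $h$ is a normal at the new point, and the new subspace $\mathcal L$ contains both the old one and $w$. The hyperplanes of Theorem 2 are therefore reached in at most $n-1$ rounds, each involving at most three linear programs.
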